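\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{array,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\ins}[2]{\textbf{if }#1\textbf{ then }#2}
\newcommand{\out}{\mathit{out}}
\newcommand{\go}{\mathit{go}}
\newcommand{\done}{\mathit{done}}
\DeclareMathOperator{\NOR}{nor}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\cmp}{cmp}
\DeclareMathOperator{\ren}{ren}
\DeclareMathOperator{\test}{test}
\DeclareMathOperator{\ord}{ord}

\title{On the complexity of cache analysis for a single loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

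\begin{document}
\maketitle

\begin{abstract}
Exact cache analysis asks whether a memory block can be present in the cache, or absent from it, at a given point of a program. For one cache set, with the associativity given in the input, Monniaux and Touzeau proved that this is NP-complete for the LRU replacement policy and PSPACE-complete for FIFO, PLRU and NMRU. Their result concerns arbitrary control-flow graphs and, for NMRU, an initially empty cache.

We show that all three PSPACE-completeness results already hold for a single loop with one two-way branch, from an empty or an arbitrary initial state. For such programs LRU is analyzable in logarithmic space, so its separation from the other policies becomes unconditional. If the branch is removed, FIFO and PLRU remain PSPACE-complete, whereas NMRU becomes NP-complete. For these branch-free loops and an empty initial cache, we also separate FIFO from PLRU: with $N$ ways and input size $n$, space $O(N\log N+\log n)$ suffices for FIFO, while PLRU needs $\Omega(N\log n)$ for every sufficiently large fixed power of two~$N$.
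\end{abstract}

\section{Introduction}
A bound on the execution time of a program depends on which of its memory accesses are served by the cache. How hard this is to predict depends on the \emph{replacement policy}, which selects the block to evict on a miss. The usual policies are LRU, FIFO with its variant pseudo-RR, and two approximations of LRU known as PLRU and NMRU.

Monniaux and Touzeau~\cite{MT} compared these policies on control-flow graphs whose edges carry accesses. They proved that exact analysis is NP-complete for LRU and PSPACE-complete for the others. Monniaux~\cite{M} then added procedure calls, under which LRU remains NP-complete and FIFO, PLRU and NMRU become EXPTIME-complete.

These results leave several questions. The reductions copy the control flow of a nondeterministic machine into the program, so they do not tell whether the cache alone can cause the difficulty. The separation in~\cite{MT} assumes $\mathrm{NP}\neq\mathrm{PSPACE}$. In both papers, hardness for NMRU is proved only from an empty cache. Finally, all policies other than LRU fall in the same class, and \cite[\S2]{MT} asks whether policies can be told apart by how the cost of analysis grows with the associativity.

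We address these questions by restricting the program to a single loop.

\begin{definition}[Loops]
Let $u$ (the \emph{prologue}), $v$ (the \emph{epilogue}) and $w,w_0,w_1$ (the \emph{bodies}) be words over the alphabet of memory blocks.
\begin{itemize}
\item A \emph{two-branch loop} has the traces $u\,w_{\beta_1}\cdots w_{\beta_t}\,v$, for $t\ge0$ and $\beta_i\in\{0,1\}$.
\item A \emph{simple loop} has the traces $u\,w^t\,v$, for $t\geq0$.
\item A \emph{counted loop} has the single trace $u\,w^T\,v$, where $T$ is given in binary.
\end{itemize}
\end{definition}

The first two are special cases of the control-flow graphs of~\cite{MT}, whose decision problems we keep.

\begin{definition}[Exist-Hit, Exist-Miss]
The input consists of a loop, the associativity $N$ in unary, and a block~$a$; we denote its size by~$n$. The \emph{exist-hit} problem asks whether some trace leaves $a$ in the cache. The \emph{exist-miss} problem asks whether some trace leaves $a$ out of the cache. The initial state is either \emph{empty} or \emph{arbitrary}; in the latter case it is existentially quantified along with the trace.
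\end{definition}

Our main result is the following classification, in which L denotes deterministic logarithmic space.

\begin{theorem}\label{th:main}
The exist-hit and exist-miss problems have the complexities below. Unless indicated, each entry holds both from an empty and from an arbitrary initial state. Completeness (``-c'') is under logarithmic-space reductions.
\begin{center}\upshape\small
\begin{tabular}{l|lll}
 & counted loop & simple loop & two-branch loop\\\hline
LRU & in L & in L & in L\\
NMRU & in P (empty) & NP-c & PSPACE-c\\
 & NP-c (arbitrary) & &\\
FIFO, pseudo-RR & PSPACE-c & PSPACE-c & PSPACE-c\\
PLRU & PSPACE-c & PSPACE-c & PSPACE-c
\end{tabular}
\end{center}
\end{theorem}

The last column implies all the PSPACE-hardness results of~\cite{MT} and settles the missing case, NMRU from an arbitrary state. Corollary~\ref{cor:calls} settles the same case with procedure calls. Since $\mathrm{L}\neq\mathrm{PSPACE}$, this column separates LRU from the other policies without any conjecture. The first column shows that FIFO and PLRU are PSPACE-hard even for programs with only one execution.

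On simple loops we also obtain an answer to the question about associativity. We write ETH for the exponential time hypothesis~\cite{IP}, which excludes deciding 3-SAT on $m$ variables in time $2^{o(m)}$.

\begin{theorem}\label{th:assoc}
Consider exist-hit or exist-miss for simple loops and an empty initial cache. All constants below are independent of~$N$.
\begin{enumerate}
\item The problem can be solved in time $2^{O(\sqrt{N\log N})}n^{O(1)}$ for NMRU, in time $2^{O(N\log N)}n^{O(1)}$ for FIFO, and in time $n^{O(N)}$ for PLRU.
\item Under ETH, it cannot be solved in time $2^{o(N)}n^{O(1)}$ for FIFO, nor in time $f(N)\,n^{o(N)}$ for PLRU, for any computable~$f$.
\item Space $O(N\log N+\log n)$ suffices for FIFO and NMRU, and space $O(N\log n)$ for PLRU. Unconditionally, there is $c>0$ such that space $cN\log n$ does not suffice for PLRU, for every sufficiently large fixed power of two~$N$.
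\end{enumerate}
\end{theorem}

Theorem~\ref{th:main} collects Theorems~\ref{th:lru}, \ref{th:fifo}, \ref{th:plru}, \ref{th:nmru-two}, \ref{th:nmru-upper} and~\ref{th:nmru-np}. Theorem~\ref{th:assoc} collects Theorems~\ref{th:space}, \ref{th:fifo-eth}, \ref{th:plru-fixed} and~\ref{th:nmru-upper}.
\medskip

In the reductions of~\cite{MT}, the program guesses a computation and the cache records whether a guess was wrong. Without branches nothing can be guessed, so the cache must carry out the computation itself. We show that FIFO and PLRU caches can evaluate arbitrary Boolean circuits. An NMRU cache, in contrast, acts on the positions of its blocks as a comparator network, and the iterates of such a network can be computed quickly.

It is known that a loop need not erase the influence of the initial cache state; Berg~\cite{Berg} describes such \emph{domino effects} for PLRU. Logic gates on cache contents have been built in work on security~\cite{Evt,Katz}, using speculative execution, which our model does not have. Comparator networks with feedback were studied by Mayr and Subramanian~\cite{MS} and by Feder~\cite{Feder}. Other borrowed ingredients are credited where they are used.

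As in~\cite{MT}, we consider one cache level and one cache set. Our hard loops access the same block many times in one iteration, so they are relevant to data caches more than to instruction caches. We assume $N\geq2$, as all policies agree with LRU when $N=1$. Membership in PSPACE will not be discussed again: one guesses the initial state and the trace and simulates the cache, with a binary counter for a counted loop.

\section{Fixed associativity}
We measure space by the number of cells used on the binary work tape of a deterministic Turing machine with read-only input. A space bound need only hold for all sufficiently long inputs. Logarithms are in base~$2$.

\begin{definition}
A policy has \emph{short memory} if, starting from an empty cache, every cached block is at all times among the $2N-1$ most recently accessed distinct blocks.
\end{definition}

FIFO and NMRU have short memory (Lemmas~\ref{lem:fifo-short} and~\ref{lem:nmru-short}). Bounds of this kind are known~\cite{RGBW,RG}; we include the short proofs.

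\begin{theorem}\label{th:space}
For FIFO, PLRU and NMRU, exist-hit and exist-miss on simple loops from an empty cache can be solved in space $O(N\log n)$ and time $n^{O(N)}$. For those of these policies that have short memory, space $O(N\log N+\log n)$ and time $2^{O(N\log N)}n^{O(1)}$ suffice.
\end{theorem}

\begin{proof}
A cache state consists of $N$ lines and at most $N$ status bits. Let $s_t$ be the state after $uw^t$. Since $s_{t+1}$ is a function of $s_t$, if $s_1,s_2,\dots$ take at most $K$ values then it suffices to try each $t\le K$, running $v$ on a copy of~$s_t$. Naming blocks by their first position in the input gives $K=n^{O(N)}$ and the first space bound.

With short memory, name each cached block by its rank in the order of most recent accesses. After $uw^t$ this order is the same for all $t\geq1$, so we may take $K=(2N)^N2^N$. To update this representation on an access, we only need the rank of the accessed block. That rank is unchanged if we delete all completed iterations but the last, so it can be found by scanning the input in space $O(\log n)$. The same holds for the rank of~$a$ at the end. The time bounds follow by counting the configurations of the algorithm.
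\end{proof}

The lower bound for PLRU will rest on the following standard form of the space hierarchy theorem. Deriving from such a statement a bound that grows with a parameter is the method of Kasai and Iwata~\cite{KI}.

\begin{lemma}\label{lem:hier}
There is an integer $C$ such that, for every integer $k\geq1$, some language $L_k$ is decidable in space $Ck\log\ell$, but not in space $k\log\ell$, where $\ell$ is the length of the input.
\end{lemma}

\begin{proof}
On an input made of the code of a machine $M$, of length at most $\log\ell$, followed by padding, simulate $M$ on this input within $k\log\ell$ cells and $\ell^{k+4}$ steps. Accept unless $M$ accepts within these limits. This takes space $O(k\log\ell)$. A decider using space $k\log\ell$ has fewer than $\ell^{k+4}$ configurations for large~$\ell$, so it errs on its own padded code.
\end{proof}

\section{LRU}
An LRU cache retains the $N$ most recently accessed distinct blocks. Its state after a trace is therefore determined by the initial state and by the order of the last occurrences of the blocks in the trace.

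\begin{theorem}\label{th:lru}
For LRU, exist-hit and exist-miss are in $\mathrm{L}$ for all three kinds of loops, from an empty or an arbitrary initial state.
\end{theorem}

\begin{proof}
Deleting an iteration whose body is executed again later preserves the order of last occurrences. For a two-branch loop, it thus suffices to consider the five traces that have $\varepsilon$, $w_0$, $w_1$, $w_0w_1$ or $w_1w_0$ between $u$ and~$v$. Simple and counted loops reduce likewise to $uv$ or $uwv$.

If $a$ occurs in a trace, it is cached at the end exactly when fewer than $N$ distinct blocks follow its last occurrence. If it does not occur, a miss is possible, and a hit is possible exactly when the initial state is arbitrary and the trace has fewer than $N$ distinct blocks. Distinct blocks can be counted in logarithmic space.
\end{proof}

\section{Register loops}
Our PSPACE-hardness proofs start from a machine without control flow, which plays the part of the Boolean register machine of~\cite{MT}.

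\begin{definition}
A \emph{register loop} of width $d\geq 1$ has registers $1,\dots,r$, with $r\geq2$, holding values in $\{0,\dots,2^d-1\}$, all initially~$0$. It repeatedly executes a list of instructions of the form
\[
\ins{x\neq\alpha}{z:=\gamma},
\]
where $x$ and $z$ are different registers and $\alpha,\gamma$ are constants. One execution of the list is a \emph{pass}. Register $1$ is called $\out$ and may only be assigned the value~$1$. The loop \emph{accepts} if $\out$ eventually holds~$1$. It is \emph{Boolean} if $d=1$.
\end{definition}

We write $\nu(x)$ for the value of register~$x$. An unconditional assignment $z:=\gamma$ abbreviates two instructions, with tests $x\neq0$ and $x\neq1$ on some other register~$x$.

\begin{lemma}\label{lem:tm}
Let $M$ be a Turing machine that uses at most $s$ cells on an input $y$ of length $\ell\geq|M|$, and let $d\geq1$. One can build, in space $O(d+\log(\ell s))$, a register loop of width $d$ that accepts if and only if $M$ accepts~$y$. It has $r=O(1+(s+\log\ell)/d)$ registers and $O(\ell^2s2^dr)$ instructions. The constants are absolute.
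\end{lemma}

\begin{proof}
Store the work tape, initially zero, in $\lceil s/d\rceil$ registers. Call \emph{control} the state of $M$ together with the two head positions. There are $O(\ell^2s)$ controls. We code them on $O(\log(\ell s))$ bits, with the initial one (assumed not to be halting) coded by zeros, and store these bits in further registers. Add registers $\out$, $\done$ and $\go$.

A \emph{case} consists of a non-halting control and a value for the tape register under the work head. As $y$ is fixed, a case determines the next step of~$M$. Omit the cases where a head would leave its range. The list begins with $\done:=0$. Then, for each case, let $x_1,\dots,x_j$ be the control registers and that tape register, let $\alpha_i$ be their values in this case, and let $\gamma_i$ be their values after the step. Append
\[
\begin{array}{ll}
\go:=1;\quad \ins{\done\neq0}{\go:=0}; &\\
\ins{x_i\neq\alpha_i}{\go:=0} & (i=1,\dots,j);\\
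\ins{\go\neq0}{x_i:=\gamma_i} & (i=1,\dots,j);\\
\ins{\go\neq0}{\done:=1}, &
\end{array}
\]
and also $\ins{\go\neq0}{\out:=1}$ if the step enters an accepting state. In each pass, only the case that matches the configuration at the start of the pass takes effect. A pass thus performs one step of $M$, until $M$ halts. The list is produced with a constant number of counters of $O(d+\log(\ell s))$ bits.
\end{proof}

\begin{corollary}\label{cor:loop}
Acceptance of Boolean register loops is PSPACE-hard. Such a loop accepts if and only if $\nu(\out)=1$ after $2^r$ passes.
\end{corollary}

\begin{proof}
Take $d=1$ and $s$ polynomial in~$\ell$. For the second claim, there are only $2^r$ valuations, and $\out$ never returns to~$0$.
\end{proof}

\section{FIFO}
A FIFO state is a word of at most $N$ distinct blocks, oldest first. Hits leave it unchanged. A miss appends the accessed block and, if the cache was full, deletes the first one.

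\subsection{Fundamental properties}
\begin{lemma}\label{lem:fifo-short}
FIFO has short memory.
\end{lemma}

\begin{proof}
A cached block has stayed in the cache since its last access, so at most $N-1$ misses have occurred since then. Any other block accessed in the meantime either caused one of these misses or was among the at most $N-1$ other blocks cached at the time of that access.
\end{proof}

The next lemma, a weak form of the eviction bounds of~\cite{RGBW}, disposes of the initial state. It will also apply to PLRU.

\begin{lemma}\label{lem:flush}
Suppose that a policy fills empty lines first, and that $N$ consecutive misses in a full cache replace all lines. Then, from any state, a word $F$ of $2N^2+3N$ distinct blocks leaves a full cache containing only blocks of~$F$.
\end{lemma}

\begin{proof}
Only initially cached blocks can hit. There are thus at least $2N(N+1)$ misses, in at most $N+1$ runs, and some run has length at least $2N$. Its first $N$ misses leave the cache full and the next $N$ replace all lines. Only blocks of $F$ enter afterwards.
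\end{proof}

If $hW$ is a word of $N+1$ distinct blocks with first letter $h$, we write $\st{hW}$ for the cache state~$W$. The block $h$ is \emph{not} cached; in our uses it is the block just evicted. With this notation, an access to a block $c$ does nothing if $c$ occurs in $W$, and otherwise
\begin{equation}\label{eq:fifo}
\st{hW}\xrightarrow{\ c\ }\st{Wc}.
\end{equation}

\subsection{Reduction to Exist-Hit and Exist-Miss}
We store $r\geq 2$ Boolean registers in a cache with $N=2r-1$ ways. Register $i$ owns two blocks $a_i,b_i$, and its value is their order: let $P_i=a_ib_i$ if $\nu(i)=0$ and $P_i=b_ia_i$ if $\nu(i)=1$. One further block $q$ is used.

\begin{definition}
The state $\st{P_1P_2\cdots P_r}$ \emph{encodes} the valuation~$\nu$.
\end{definition}

Let $\rho_i=a_ib_ia_i$, a pattern already used in~\cite[\S5]{MT}. It moves $P_i$ to the back of the queue whatever the value of the register. The shorter word $a_ib_i$ stalls if this value is~$1$, and this is how we shall read registers.

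\begin{lemma}\label{lem:sweep}
Let $Y$ be a nonempty word for which the following states are defined.
\begin{enumerate}
\item The word $\rho_i$ takes $\st{P_iY}$ to $\st{YP_i}$.
\item The word $a_ib_i$ takes $\st{a_ib_iY}$ to $\st{Ya_ib_i}$.
\item The word $a_ib_i$ takes $\st{b_ia_iY}$ to $\st{a_iYb_i}$, and $\rho_i$ takes this state to $\st{Yb_ia_i}$.
\item Neither word changes a state in which $a_i$ and $b_i$ are both cached.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply~\eqref{eq:fifo}. The three accesses of $\rho_i$ are miss, miss, hit from $\st{a_ib_iY}$. They are hit, miss, miss from $\st{b_ia_iY}$, and miss, hit, hit from $\st{a_iYb_i}$.
\end{proof}

For a set $X$ of registers and $z\notin X$, the operation $z:=\NOR(X)$ sets $z$ to $1$ if all registers of $X$ hold $0$, and to $0$ otherwise.

\begin{lemma}\label{lem:nor}
There is a word of length $O(r)$, depending only on $r$, $z$ and $X$, that takes the encoding of any valuation to the encoding of its image by $z:=\NOR(X)$.
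\end{lemma}

\begin{proof}
Order the registers other than $z$ as $z+1,\dots,r,1,\dots,z-1$. Let $Y$ and $R$ be the concatenations of the $P_i$ and of the $\rho_i$ in this order. Let $R_X$ be $R$ with $a_ib_i$ in place of $\rho_i$ for each $i\in X$. The word is
\[
(\rho_1\cdots\rho_{z-1})\ (q\,a_z\,R\,b_z\,q)\ (R_X\,b_z\,R)\ (a_z\,b_z)\ (\rho_{z+1}\cdots\rho_r).
\]
The first factor leads to $\st{P_zY}$. The second erases the value of~$z$. Indeed, after the access to $q$ neither $a_z$ nor $b_z$ is cached, so
\[
\st{P_zY}\xrightarrow{q\,a_z}\st{Yqa_z}\xrightarrow{R}\st{qa_zY}\xrightarrow{b_z\,q}\st{Yb_zq}.
\]

First case: all registers of $X$ hold $0$. By Lemma~\ref{lem:sweep}, the next two factors give
\[
\st{Yb_zq}\xrightarrow{R_X}\st{b_zqY}\xrightarrow{b_z}\st{qYb_z}\xrightarrow{R}\st{qYb_z}\xrightarrow{a_z\,b_z}\st{Yb_za_z},
\]
where all accesses of $R$ and the last access to $b_z$ are hits.

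Second case: some register of $X$ holds~$1$. Let $i$ be the first one in our order and write $Y=Y'b_ia_iY''$. The prefix of $R_X$ ending with $a_ib_i$ leads to $\st{a_iY''b_zqY'b_i}$. The rest of $R_X$, the access to $b_z$ and the part of $R$ before $\rho_i$ are all hits. Then $\rho_i$ leads to $\st{Y''b_zqY'b_ia_i}$, and the rest of $R$ to $\st{b_zqY}$. Both accesses of $a_zb_z$ now miss, giving $\st{Ya_zb_z}$.

In both cases the state is $\st{YP_z}$ with the required new value of~$z$. The last factor brings $P_1$ back to the front.
\end{proof}

\begin{proposition}\label{prop:fifo}
From a Boolean register loop with $r_0$ registers one can build, in logarithmic space, words $u,w$ with the following property for FIFO with $N=2r_0+3$. From any initial state and for every $t$, after $uw^t$ exactly one of $a_1,b_1$ is cached, and it is $a_1$ if and only if $\nu(\out)=1$ after $t$ passes.
\end{proposition}

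\begin{proof}
Add two scratch registers $k,k'$, so that $r=r_0+2$. Consider an instruction $\ins{x\neq\alpha}{z:=\gamma}$. If $\alpha=0$, let $y=x$. If $\alpha=1$, perform $k:=\NOR(x)$ and let $y=k$. Register $y$ now holds the outcome of the test. Continue with
\[
\begin{array}{ll}
k':=\NOR(z,y);\ z:=\NOR(k') & \text{if }\gamma=1,\\
k':=\NOR(z);\ z:=\NOR(k',y) & \text{if }\gamma=0.
\end{array}
\]
Let $w$ be the concatenation of the words of Lemma~\ref{lem:nor} for a whole pass. Let $u=F\,b_1a_2b_2\cdots a_rb_r$, where $F$ is as in Lemma~\ref{lem:flush} and uses new blocks. The last $N$ accesses of $u$ miss, so $u$ produces the encoding of the zero valuation. In an encoding, the second letter of $P_1$ is cached and the first is not.
\end{proof}

\begin{theorem}\label{th:fifo}
For FIFO and pseudo-RR, exist-hit and exist-miss are PSPACE-complete for all three kinds of loops, from an empty or an arbitrary initial state.
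\end{theorem}

\begin{proof}
Combine Corollary~\ref{cor:loop} and Proposition~\ref{prop:fifo}, with an empty epilogue. Ask about $a_1$ for exist-hit and about $b_1$ for exist-miss. Take $T=2^{r_0}$ for a counted loop and $w_0=w_1=w$ for a two-branch loop. Pseudo-RR differs from FIFO only in sharing its replacement pointer between cache sets, so it behaves as FIFO when all accesses go to one set~\cite[\S5.5]{MT}.
\end{proof}

\begin{remark}
To obtain an even associativity, insert one more block $p$ after $P_r$. Treat it as a register with $P=\rho=p$ that is never read or written. Items 1 and 4 of Lemma~\ref{lem:sweep} hold for it, and no others are needed.
\end{remark}

\subsection{Dependence on associativity}
\begin{theorem}\label{th:fifo-eth}
Under ETH, neither problem can be solved in time $2^{o(N)}n^{O(1)}$ for FIFO on simple loops from an empty cache.
\end{theorem}

\begin{proof}
A 3-SAT instance with $m$ variables and length $\ell$ is decided by exhaustive search in space $O(m+\log\ell)$. Lemma~\ref{lem:tm} with $d=1$ and Proposition~\ref{prop:fifo} give an equivalent loop with $n=\ell^{O(1)}$ and $N=O(m+\log\ell)$.
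\end{proof}

\section{PLRU}
\subsection{PLRU caches}
Here $N$ is a power of two and the lines are the leaves of a complete binary tree. Every inner node has a tag pointing to one of its children. A miss fills the leftmost empty line if there is one, and otherwise overwrites the leaf reached by following the tags from the root. After any access, the tags of all ancestors of the accessed leaf are made to point away from it.

\begin{lemma}\label{lem:plru-init}
For every arrangement of $N$ distinct blocks on the leaves, there is a word of length $O(N^2)$ that produces this arrangement from any state, up to an automorphism of the tree.
\end{lemma}

\begin{proof}
During a run of misses in a full cache, each node sends the misses that reach it to its two children in turn. Hence $N$ consecutive misses visit all leaves, and Lemma~\ref{lem:flush} applies. Run its word $F$ on new blocks. Up to an automorphism, all tags now point left. The next $N$ misses then visit the leaves in a known order (bit reversal), and we access the desired blocks in that order.
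\end{proof}

Automorphisms do not affect the behavior of a full cache, so we ignore them. Let $N=2r+2$. We keep fixed blocks $e_0,\dots,e_r$ in every second leaf, and call \emph{slot $i$} the leaf that is the sibling of~$e_i$.

We use the following word $\pi_i$ from~\cite[\S6.2]{MT}. For each ancestor of slot $i$, from the parent up to the root, access some $e_j$ lying under the child that does not contain slot~$i$. Each access is a hit, turns the tag of that ancestor towards slot $i$, and leaves the lower ancestors unchanged. The word $\load(i,c)=\pi_i\,c$ therefore has the following effect on the contents, whatever the initial tags: if $c$ is cached then nothing changes, and otherwise $c$ overwrites slot~$i$.

\subsection{Reduction to Exist-Hit and Exist-Miss}
We use a block $a_{z,\gamma}$ for each register $z$ and value $\gamma$, and one further block~$q$. Registers may now have any width.

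\begin{definition}
A state \emph{encodes} $\nu$ if its leaves are $q,e_0,a_{1,\nu(1)},e_1,\dots,a_{r,\nu(r)},e_r$.
\end{definition}

\begin{lemma}\label{lem:plru-ins}
On encodings, the instruction $\ins{x\neq\alpha}{z:=\gamma}$ is performed by
\[
\load(0,a_{z,\gamma})\ \load(0,a_{x,\alpha})\ \load(z,a_{z,\gamma})\ \load(0,q).
\]
\end{lemma}

\begin{proof}
Only the third load can change a slot other than $0$, and the fourth leaves $q$ in slot~$0$. If $\nu(z)=\gamma$ already, the third load hits and no register changes. Otherwise, the first load puts $a_{z,\gamma}$ in slot~$0$. If $\nu(x)=\alpha$, the second load hits, hence so does the third, and $z$ is unchanged. If $\nu(x)\neq\alpha$, the second load evicts $a_{z,\gamma}$, and the third writes it to slot~$z$.
\end{proof}

\begin{proposition}\label{prop:plru}
From a register loop with $r$ registers and a power of two $N\geq2r+2$, one can build in logarithmic space a word $u$ of length $O(N^2)$ and a word $w$ with $O(\log N)$ accesses per instruction, with the following property for PLRU. From any initial state and for every $t$, after $uw^t$ exactly one of $a_{1,0},a_{1,1}$ is cached, and it is $a_{1,1}$ if and only if $\nu(\out)=1$ after $t$ passes.
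\end{proposition}

\begin{proof}
Add unused registers until $N=2r+2$. Take $u$ from Lemma~\ref{lem:plru-init}, for the encoding of the zero valuation, and translate each instruction by Lemma~\ref{lem:plru-ins}.
\end{proof}

\begin{theorem}\label{th:plru}
For PLRU, exist-hit and exist-miss are PSPACE-complete for all three kinds of loops, from an empty or an arbitrary initial state.
\end{theorem}

\begin{proof}
Proceed as for Theorem~\ref{th:fifo}, using Proposition~\ref{prop:plru}. Ask about $a_{1,1}$ for exist-hit and about $a_{1,0}$ for exist-miss.
\end{proof}

\begin{remark}\label{rem:period}
A Boolean register loop can increment a binary counter in each pass, using a constant number of scratch registers. Hence, for FIFO and PLRU, there are simple loops of size polynomial in $N$ on which the sequence of cache states has a period of at least $2^{N/2-O(1)}$ iterations.
\end{remark}

\subsection{Dependence on associativity}
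In Proposition~\ref{prop:plru} the associativity does not depend on the width of the registers. A single slot can therefore store $\Omega(\log n)$ bits.

\begin{theorem}\label{th:plru-fixed}
Consider either problem for PLRU on simple loops from an empty cache. There is $c>0$ such that, for every sufficiently large power of two $N$, the problem with this fixed associativity is not decidable in space $cN\log n$. Under ETH, the problem with $N$ in the input is not decidable in time $f(N)\,n^{o(N)}$ for any computable~$f$.
\end{theorem}

\begin{proof}
Below, $C_1,C_2,C_3$ are absolute constants. Let $M$ decide the language $L_k$ of Lemma~\ref{lem:hier} in space $Ck\log\ell$. Lemma~\ref{lem:tm}, with $d=\lceil\log\ell\rceil$ and $s=Ckd$, gives at most $C_1k$ registers and $O(k^2\ell^3\log\ell)$ instructions. Given $N$, choose $k=\lfloor(N-2)/(2C_1)\rfloor$, so that Proposition~\ref{prop:plru} applies. For $\ell$ large in terms of $N$, the resulting instance has size $n\le\ell^4$ and is produced in space $C_2\log\ell$.

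Suppose that the problem can be decided in space $cN\log n$. Run the algorithm on this instance, recomputing each bit of the instance when it is read. This decides $L_k$ in space $C_3(cN+1)\log\ell$. For $c=1/(4C_1C_3)$ and $N$ large, this is at most $k\log\ell$, a contradiction.

For the second claim, the existence of a $k$-clique in a graph described on $\ell$ bits is decidable in space $O(k\log\ell)$. The same construction gives $N=O(k)$ and $n=\ell^{O(1)}$. Under ETH, $k$-clique has no algorithm running in time $f(k)\,\ell^{o(k)}$~\cite{CHKX}.
\end{proof}

\section{NMRU}
\subsection{NMRU caches}
The lines are numbered $1,\dots,N$ from left to right. Each is \emph{marked} or \emph{unmarked}. Empty lines are unmarked, and at least one line is unmarked. A miss fills the leftmost empty line if there is one, and otherwise overwrites the leftmost unmarked line. After any access, the line holding the accessed block is marked. If all $N$ lines are then marked, the other $N-1$ marks are cleared; we call this a \emph{reset}.%
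\footnote{This is the usual policy, called MRU in~\cite{RGBW}. We read the condition on $N-1$ set bits in~\cite{MT} as referring to the lines other than the accessed one.}

A \emph{phase} is the sequence of accesses after one reset, up to and including the next reset. An access to a marked block changes nothing, and any other access marks one more line without evicting a marked block. This gives the following facts.

\begin{proposition}\label{prop:phase}
Any word with $N$ distinct blocks causes a reset. After a reset caused by a block $g$, the next reset occurs on the first access to the $(N-1)$-th distinct block other than~$g$. The cache then contains exactly these $N-1$ blocks and~$g$.
\end{proposition}

\begin{lemma}\label{lem:nmru-short}
NMRU has short memory.
\end{lemma}

\begin{proof}
Take the suffix of the trace that starts with the access causing the last but one reset, or the whole trace if there were fewer than two resets. By Proposition~\ref{prop:phase}, it contains every cached block, and it has at most $2N-1$ distinct blocks.
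\end{proof}

\subsection{From comparator networks to accesses}
\begin{definition}
Consider $N$ \emph{wires} carrying the values $1,\dots,N$ in some order. A \emph{network} is a sequence of operations of two kinds. An \emph{exchange} swaps the values of two wires. A \emph{comparator} $\cmp(x,y)$ puts the smaller of the values of $x$ and $y$ on $x$, and the larger on~$y$.
\end{definition}

In this subsection $N\geq3$. We name the wires by a set $B$ of $N$ blocks. When the cache contains exactly $B$, the value of a wire is the \emph{position} of its block, that is, the number of its line. For a set $S$ of blocks, $[S]$ is a word listing each element of $S$ once. Let $q\notin B$.

\begin{lemma}\label{lem:net}
For every network there is a word, with $O(N)$ accesses per operation, that takes any state with contents $B$ to a state with contents $B$ and applies the network to the positions. For distinct $x,y\in B$, there is also a word $\test(x,y)$ that, from any such state, evicts whichever of $x,y$ has the smaller position and keeps the other.
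\end{lemma}

\begin{proof}
Suppose that the cache is full, with known contents $S$, and let $x\in S$. After $[S\setminus\{x\}]$ the block $x$ is unmarked. Indeed, either it was so already, or a reset must have occurred, since otherwise all lines would be marked. A second copy of this word then leaves $x$ as the only unmarked block. So, if $x'=x$ or $x'\notin S$, the word
\[
\ren(x,x')=[S\setminus\{x\}]\,[S\setminus\{x\}]\,x'
\]
puts $x'$ in the line of $x$, moves no other block, and leaves only $x'$ marked. An exchange is performed by $\ren(x,q)\ren(y,x)\ren(q,y)$, where $S$ is each time the current contents.

Now pick $g\in B\setminus\{x,y\}$ and let
\[
\test(x,y)=\ren(g,g)\,[B\setminus\{x,y\}]\,q.
\]
Just before the access to $q$, the unmarked lines are those of $x$ and $y$, so $q$ overwrites the left one. If we access $y$ next, it ends up in the right one: either it is there and hits, or it has just been evicted and overwrites~$x$. In both cases $x$ has left the cache. Hence $\test(x,y)\,y\,\ren(q,x)$ performs $\cmp(x,y)$.
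\end{proof}

\begin{corollary}\label{cor:sync}
For every arrangement of $B$ on the lines, there is a word of length $O(N^3)$ that takes all initial states to one and the same state, which has this arrangement.
\end{corollary}

\begin{proof}
Start with $[B][B]$. Each copy causes a reset, so by Proposition~\ref{prop:phase} the contents are $B$ after the second reset, and the remaining accesses are hits. Continue with the word of Lemma~\ref{lem:net} for a bubble-sort network that sorts the wires in the desired order. A final $\ren(g,g)$ fixes the marks.
\end{proof}

The obstacle to arbitrary initial states mentioned in~\cite{MT} is the theorem of~\cite{RGBW} that an NMRU state cannot be completely determined by a sequence of accesses. That theorem concerns \emph{pairwise distinct} accesses, whereas our word repeats blocks.

\subsection{Two-branch loops}
We set aside a wire $\theta$ that no operation touches. Another wire is \emph{low} or \emph{high} according to whether its value is smaller or larger than that of~$\theta$. By Corollary~\ref{cor:sync}, a prologue can make any chosen set of wires high and the others low. As in~\cite{MT}, a wrong choice of branch will leave a permanent record. Here the record is a wire $e$ that becomes high.

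\begin{theorem}\label{th:nmru-two}
For NMRU, exist-hit and exist-miss are PSPACE-complete for two-branch loops, from an empty or an arbitrary initial state.
\end{theorem}

\begin{proof}
Take a Boolean register loop with instructions $\ins{x_k\neq\alpha_k}{z_k:=\gamma_k}$, for $0\le k<m$. Besides $\theta$ and $e$, use a wire $(k,x,\alpha)$ for each $k$, each register $x$ and each $\alpha\in\{0,1\}$. The wires \emph{encode} $(k,\nu)$ if the high wires are exactly the wires $(k,x,1-\nu(x))$, one for each register~$x$. The prologue establishes an encoding of $k=0$ and the zero valuation.

For $\beta\in\{0,1\}$, the body $w_\beta$ implements the following network:
\begin{enumerate}
\item for every $j$, apply $\cmp\bigl((j,x_j,\beta),e\bigr)$;
\item for every $j$ with $\alpha_j\neq\beta$, apply $\cmp\bigl((j,z_j,\gamma_j),(j,z_j,1-\gamma_j)\bigr)$;
\item by exchanges, move the value of each $(j,x,\alpha)$ to $(j+1\bmod m,x,\alpha)$.
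\end{enumerate}

Suppose that the wires encode $(k,\nu)$ and that $\beta=\nu(x_k)$. Step~1 then compares only low wires, and so does step~2 for $j\neq k$. For $j=k$, step~2 applies exactly when $\nu(x_k)\neq\alpha_k$, and it leaves $(k,z_k,\gamma_k)$ low and $(k,z_k,1-\gamma_k)$ high. After step~3 the wires thus encode $k+1\bmod m$ and the result of instruction~$k$. If instead $\beta\neq\nu(x_k)$, step~1 makes $e$ high. It then stays high, as its value never decreases.

So, for each $t$, exactly one sequence of $t$ branches keeps $e$ low, and it simulates the first $t$ instructions executed by the register loop. The epilogue applies $\cmp((j,\out,1),e)$ for every~$j$. After this, $e$ is low if and only if all branches were right and $\nu(\out)=1$. The epilogue ends with $\test(e,\theta)$. The register loop accepts if and only if some trace keeps $\theta$ cached, and also if and only if some trace evicts~$e$. We conclude by Corollary~\ref{cor:loop}.
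\end{proof}

\begin{corollary}\label{cor:calls}
For NMRU from an arbitrary initial state, exist-hit and exist-miss are PSPACE-complete on general control-flow graphs, and EXPTIME-complete on the programs with procedure calls of~\cite{M}.
\end{corollary}

\begin{proof}
The first claim is immediate. For the second, we use \cite[Theorem~5]{M}: reachability of a control location is EXPTIME-complete for programs with procedure calls, global Boolean registers that are initially zero, guards $x=\alpha$ and assignments $x:=\alpha$.

Use wires $(x,0)$, $(x,1)$, $e$ and~$\theta$. A new main procedure makes exactly the wires $(x,1)$ high and then calls the old one. Replace each guard by the word for $\cmp((x,\alpha),e)$ and each assignment by the word for $\cmp((x,\alpha),(x,1-\alpha))$. As above, $e$ is low exactly as long as all guards taken were satisfied. Attach $\test(e,\theta)$ to the target location, leading to a new location without successors, and ask about $\theta$ or $e$ there.

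For membership, add the exponentially many cache states to the control of the pushdown system, and use the polynomial-time algorithm for pushdown reachability \cite[Theorem~1]{M}.
\end{proof}

\subsection{From accesses to comparator networks}
We now prove a converse of Lemma~\ref{lem:net}. The key is to read a phase backwards.

\begin{lemma}\label{lem:converse}
Consider a phase that follows a reset caused by $g$, with cache contents $O$ at its start and $O'$ at its end. The final positions $p'$ of the blocks of $O'$ are obtained from the initial positions $p$ of the blocks of $O$ by at most $N^2$ comparators and a renaming of the wires. These depend only on $O$, $g$ and the accesses of the phase, and can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_{N-1}$ be the blocks of $O'\setminus\{g\}$ in order of first access. All other accesses of the phase have no effect. Until the final reset, an unmarked line still holds its initial block, and a marked line does not change.

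Let $E_i$ be the set of initial positions of those blocks of $O\setminus\{y_1,\dots,y_i\}$ that have been evicted once $y_i$ has been accessed. Then $E_0=\emptyset$ and $E_{N-1}=p(O\setminus O')$. Let $I_i=\{p(y_i)\}$ if $y_i\in O$, and $I_i=\emptyset$ otherwise. We claim that
\begin{equation}\label{eq:back}
E_i\sqcup I_i=E_{i-1}\sqcup\{p'(y_i)\},\qquad p'(y_i)=\max\,(E_i\sqcup I_i),
\end{equation}
where $\sqcup$ is disjoint union.

If $y_i$ hits, then $E_i=E_{i-1}$ and $p'(y_i)=p(y_i)$. If it misses, the line $p'(y_i)$ of the victim joins the set. If moreover $y_i\in O$, then $y_i$ had been evicted, and $p(y_i)$ leaves the set. This proves the first equality. For the second, line $p'(y_i)$ has been unmarked from the start of the phase until the access to~$y_i$. Each line of $E_{i-1}$ was the leftmost unmarked line at some moment of that period, so it is smaller than $p'(y_i)$.

The network maintains a pool of wires, initially those of $O\setminus O'$. For $i=N-1,\dots,1$, add the input wire of $y_i$ to the pool if $y_i\in O$. Then bring the maximum of the pool onto one fixed wire of the pool, using fewer than $N$ comparators. Remove that wire from the pool and make it the output wire of~$y_i$. By~\eqref{eq:back} and downward induction, this wire carries $p'(y_i)$ and the pool now carries~$E_{i-1}$. The wire of $g$ is not touched.
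\end{proof}

It remains to iterate a network. Fast convergence to a periodic regime is a known theme in the theory of networks without fan-out~\cite{MS,Feder}. We give a direct proof of the form that we need.

\begin{lemma}\label{lem:iter}
Let $f$ be the map computed by a network on $N$ wires. One can compute in polynomial time a permutation $\sigma$ of the wires such that $f^{j+1}(p)=\sigma(f^j(p))$ for every input $p$ and every $j\geq N^5$.
\end{lemma}

\begin{proof}
Draw the network as a directed multigraph whose arcs are the wire segments, with exchanges drawn as mere crossings. Each comparator is a vertex with two incoming arcs, an outgoing \emph{min arc} and an outgoing \emph{max arc}. For each wire, add a \emph{terminal} vertex that joins the output back to the input. Every vertex has equal in-degree and out-degree.

We split the arcs into simple cycles $\Gamma_1,\Gamma_2,\dots$ as follows. Start at a vertex that has a remaining outgoing arc, and walk along remaining arcs, always taking the min arc if it is still there. Stop when a vertex repeats, and remove the cycle just closed. Degrees stay balanced, so the walk is never blocked and we can repeat this until no arc remains. Every cycle contains a terminal, so there are at most $N$ cycles. Every comparator lies on exactly two cycles $\Gamma_i,\Gamma_k$ with $i<k$, and by construction its min arc belongs to~$\Gamma_i$.

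Say that this comparator \emph{fires} when the smaller of its two values arrives along~$\Gamma_k$. If it does not fire, both values stay on their cycles. In an iteration without firing, each value thus moves to the next terminal of its cycle. This defines~$\sigma$.

Let $\Phi=\sum_{x=1}^N x\,\iota(x)$, where $\Gamma_{\iota(x)}$ is the cycle that currently carries the value~$x$. A firing on values $x<x'$ increases $\Phi$ by $(x'-x)(k-i)\geq1$, and nothing else changes it. As $0<\Phi\le N^3$, there are fewer than $N^3$ firings in total.

Finally, suppose that $N^2$ consecutive iterations have no firing. From their start, consider the fictitious evolution in which values always stay on their cycles. In it, the value that reaches a given comparator along $\Gamma_i$ is periodic, the number of terminals of $\Gamma_i$ being a period. The pair of values at the comparator thus has a period of at most $N^2$. The fictitious and real evolutions agree during those $N^2$ iterations, so none of these pairs causes a firing, and they agree forever.

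It follows that the $h$-th iteration containing a firing is among the first $hN^2$ iterations. There is thus no firing after iteration~$N^5$.
\end{proof}

\subsection{Simple and counted loops}
\begin{lemma}\label{lem:forward}
Let $s_t$ be the NMRU state reached by $w^t$ from a state $s_0$. Given $s_0$, $w$ and $t$ in binary, one can compute $s_t$ in polynomial time. Every state in the sequence $(s_t)$ occurs for some $t\le|w|\cdot2^{O(\sqrt{N\log N})}$.
\end{lemma}

\begin{proof}
Suppose first that $w$ has fewer than $N$ distinct blocks. By Proposition~\ref{prop:phase}, at most one reset ever occurs, so one of the first two iterations has none. After that iteration all blocks of $w$ are marked. Hence $s_t=s_2$ for $t\geq2$.

Otherwise let $m=|w|$, and number the accesses of $www\cdots$ from~$1$. Any $m$ consecutive accesses cause a reset. Let $\tau_1<\tau_2<\cdots$ be the times of the resets. By Proposition~\ref{prop:phase}, the phase following $\tau_k$, and the contents at its end, depend only on $\tau_k\bmod m$. By direct simulation, find $k<k'\le m+1$ with $\tau_k\equiv\tau_{k'}\pmod m$. Put $\tau=\tau_{k+1}\le m(m+1)$ and $\Delta=\tau_{k'}-\tau_k\le m^2$.

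At all times $\tau+j\Delta$, $j\geq 0$, a reset occurs and leaves the same contents and the same marked block. It is always followed by the same $\Delta$ accesses, which form $k'-k$ phases. Compose the networks of Lemma~\ref{lem:converse} for these phases, and realize the overall renaming by exchanges. This gives a network $f$ of polynomial size such that the positions at time $\tau+j\Delta$ are $f^j(p)$, where $p$ gives the positions at time~$\tau$.

By Lemma~\ref{lem:iter}, we obtain $f^j(p)$ from at most $N^5$ applications of $f$ and one power of~$\sigma$, computed by repeated squaring. To compute $s_t$ when $tm\geq\tau$, write $tm=\tau+j\Delta+\delta$ with $0\le\delta<\Delta$ and simulate the last $\delta$ accesses. Smaller $t$ are simulated directly.

From time $\tau+N^5\Delta$ on, the state has period $\Delta\ord(\sigma)$, a multiple of~$m$. So every $s_t$ occurs for some $t\le m(N^5+\ord(\sigma)+2)$. By Landau's theorem~\cite{Landau}, a permutation of $N$ elements has order at most $e^{(1+o(1))\sqrt{N\ln N}}$.
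\end{proof}

\begin{theorem}\label{th:nmru-upper}
For NMRU, exist-hit and exist-miss are in NP for simple and counted loops, from an empty or an arbitrary initial state. From an empty cache, they are in P for counted loops, and can be solved in time $2^{O(\sqrt{N\log N})}n^{O(1)}$ for simple loops.
\end{theorem}

\begin{proof}
If the initial state is arbitrary, guess it; up to renaming, it uses only blocks of the input and $N$ others. For a simple loop, guess $t$ within the bound of Lemma~\ref{lem:forward}, or enumerate all such~$t$. For a counted loop take $t=T$. Then simulate $u$, apply Lemma~\ref{lem:forward}, and simulate~$v$.
\end{proof}

\begin{theorem}\label{th:nmru-np}
For NMRU, exist-hit and exist-miss are NP-hard for simple loops from an empty or an arbitrary initial state, and for counted loops from an arbitrary initial state.
\end{theorem}

\begin{proof}
We reduce from CNF-SAT, with at least one clause and no empty clause, and translate networks by Lemma~\ref{lem:net}. In both reductions each occurrence of a literal has its own wire, called its \emph{tap}. The epilogue computes the maximum of the taps of each clause, and puts the minimum of these maxima on a wire~$o$. It ends with $\test(o,\theta)$ for another wire~$\theta$. Thus $o$ stays cached, and $\theta$ is evicted, exactly when the value of $o$ exceeds that of~$\theta$. It suffices to make this possible if and only if the formula is satisfiable.

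\emph{Simple loops.} We code assignments by residues, following Stockmeyer and Meyer~\cite{SM}. Let $p_i$ be the $i$-th prime, and say that $t$ makes variable $i$ true when $p_i$ divides~$t$. By the Chinese remainder theorem, every assignment arises from some~$t$. Give each occurrence of variable $i$ a ring of wires numbered modulo $p_i$, with wire $0$ as its tap. The prologue makes wire $0$ high and the others low for a positive occurrence, and the opposite for a negative one. In each ring, the body moves the value of wire $j+1$ to wire~$j$, for every~$j$. After $t$ iterations a tap is high exactly when its literal is true. So $o$ ends up high exactly when $t$ satisfies the formula.

\emph{Counted loops.} This case resembles the verification of sorting networks~\cite{Par}. Take $T=0$. Give each literal a group of wires, consisting of its taps and one \emph{top} wire. The prologue starts with $[B][B]$. This yields contents $B$ and, for a suitable initial state, any arrangement. The prologue then moves the maximum of each group to its top wire. Finally it computes, for each variable, the minimum of the tops of its two literals, and puts the maximum of these minima on one of the top wires, which is our~$\theta$.

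If the formula is satisfiable, start with all wires of true literals above all wires of false literals. Then $o$ receives a value of the first kind and $\theta$ one of the second. Conversely, suppose that $o$ exceeds~$\theta$. Select the literals whose group had a maximum greater than the final value of~$\theta$. No two opposite literals are selected, by the definition of~$\theta$. Every clause contains a selected literal, by the definition of~$o$. So the formula is satisfiable.
\end{proof}

\section{Conclusion and future work}
The PSPACE-hardness of cache analysis needs very little from the program: one loop for FIFO and PLRU, and one loop with one branch for NMRU. For FIFO and PLRU it cannot be attributed to infeasible paths, since a counted loop has a single execution. Simple loops also distinguish policies that general control-flow graphs place in one class. The state of an LRU cache is stable after one iteration. An NMRU cache becomes periodic after polynomially many iterations and can be fast-forwarded. A FIFO cache can compute on $\Omega(N)$ bits, and a PLRU cache on $\Omega(N\log n)$ bits for fixed large~$N$.

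These results bear on methods that unroll a loop until the cache state recurs. By Remark~\ref{rem:period}, the wait can be exponential in $N$ for FIFO and PLRU. Recognizing states up to a renaming of blocks, as in~\cite{MR}, can shorten it. However, by Theorem~\ref{th:main}, no exact method for these two policies takes time polynomial in $n$ unless $\mathrm{P}=\mathrm{PSPACE}$.

Some questions remain. For FIFO on simple loops, a factor $\log N$ separates the exponents of our upper and lower bounds. For NMRU we have no lower bound that matches the $2^{O(\sqrt{N\log N})}$ dependence. Our separation by associativity concerns simple loops, and we make no such claim for general graphs. Finally, we do not know the complexity of simple loops whose body accesses each block only a bounded number of times, which is the natural restriction for instruction caches.

\end{document}
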